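\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\title{On the Complexity of Approaching Multicalibration\\ in Sequential Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\mcd}{\mathsf{MCalDist}}
\newcommand{\lmcd}{\mathsf{LowerMCalDist}}
\newcommand{\Span}{\mathsf{Span}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential binary prediction with $k$ overlapping groups. The forecaster pays the $L_1$ distance from its $T$ predictions to the nearest sequence that is, in hindsight, perfectly calibrated on every group. For one group this is the calibration distance of Qiao and Zheng (COLT 2024), whose optimal rate $\Theta(\sqrt T)$ is attainable in polynomial time. Treating every intersection of groups separately gives a nontrivial guarantee only for $k<\log T$.

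We show that, under a lattice hardness assumption, the limit of polynomial-time forecasting is $k=(\log T)^{3\pm o(1)}$ groups. For $k=o(\log^3T/(\log\log T)^2)$, we give, unconditionally, a deterministic polynomial-time forecaster with distance $T^{1/2+o(1)}$ on every sequence. For $k\ge(\log T)^{3+\eps}$, every polynomial-time forecaster incurs distance $(1/2-o(1))T$ even on i.i.d.\ data, unless Learning with Errors can be solved substantially faster than by lattice reduction. Always predicting $1/2$ achieves distance at most $T/2$.

The obstacle is purely computational: with unbounded time, our forecaster achieves distance $\poly(k,\log T)\sqrt T$ for every $k$. Both halves of the threshold come from unconditional reductions, one in each direction, between forecasting and lattice problems of dimension roughly $k/\log T$.
\end{abstract}

\section{Introduction}
We consider sequential binary prediction in which each step belongs to some of $k$ groups. At step $t\in[T]$, the adversary reveals a \emph{context} $z_t\in\{0,1\}^k$ that lists the group memberships. The forecaster announces $p_t\in[0,1]$ and then sees the outcome $x_t\in\{0,1\}$. A sequence $q\in[0,1]^T$ is \emph{perfectly multicalibrated}~\cite{HKRR18} if it is perfectly calibrated within each group, that is,
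\begin{equation}\label{eq:mc}
\sum_{t:\,q_t=\alpha}(x_t-\alpha)\,z_t=0\in\R^k\qquad\text{for every }\alpha\in[0,1].
\end{equation}
Write $\Cal(z,x)$ for the set of such sequences. The \emph{multicalibration distance} of the predictions is
\[
\mcd(z,x,p)\coloneqq\min_{q\in\Cal(z,x)}\|p-q\|_1 .
\]
Since $x\in\Cal(z,x)$, the constant prediction $1/2$ always has distance at most $T/2$.

When there is a single group containing every step, this is the calibration distance that Qiao and Zheng~\cite{QZ24} adapted from the offline notion of~\cite{BGHN23}. They proved by a minimax argument that $O(\sqrt T)$ is achievable, and asked for an efficient forecaster. One was found in~\cite{ACRS25}, with distance $2\sqrt T+1$, and the order $\sqrt T$ is optimal~\cite{JG26}.

Overlapping groups make the problem much more rigid. Efficient forecasters can make the left-hand sides of~\eqref{eq:mc} small~\cite{GJNPR22,NRRX25}. This does not place $p$ near an exact solution, because a repair made for one group disturbs the others. The direct remedy is to run the forecaster of~\cite{ACRS25} separately on each of the $2^k$ contexts. It gives distance at most $2\sqrt{2^kT}+2^k$, which is useless once $k\ge\log T$. This leads to two questions.

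\begin{question}\label{q:one}
For how many groups can a polynomial-time forecaster stay close to perfect multicalibration?
\end{question}

\begin{question}\label{q:two}
Beyond that point, does the forecaster lack information, or only time?
\end{question}

\subsection{Overview of Our Results}
\paragraph{A threshold at $\log^3T$ groups.} Our main result answers Question~\ref{q:one}. Its second part uses Assumption~\ref{asm:lwe}, stated in Section~\ref{sec:prelim}, which says that Learning with Errors (LWE) is hard in a range of parameters that lattice reduction does not reach.

\begin{theorem}\label{thm:main}
Let $k=k(T)$.
\begin{enumerate}
\item[(a)] If $k=o(\log^3T/(\log\log T)^2)$, then a deterministic $\poly(T)$-time forecaster guarantees $\mcd\le T^{1/2+o(1)}$ on every sequence of contexts and outcomes.
\item[(b)] Suppose that Assumption~\ref{asm:lwe} holds and that $(\log T)^{3+\eps}\le k\le T$ for a constant $\eps>0$. Then every randomized $\poly(T)$-time forecaster has expected $\mcd$ at least $(1/2-o(1))T$ on some i.i.d.\ source.
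\end{enumerate}
\end{theorem}

Below the threshold, efficient forecasters attain the optimal exponent $1/2$. Above it, they do not even improve the leading constant of the trivial forecaster. Each part follows from an unconditional reduction.

\paragraph{Forecasting via lattice reduction.} Let $\gamma$-SVP be the problem of finding a nonzero lattice vector at most $\gamma$ times as long as a shortest one.

\begin{theorem}\label{thm:upper}
For all integers $k\ge1$ and $T,\gamma\ge2$, there is a deterministic forecaster that guarantees
\[
\mcd(z,x,p)\le(\gamma k)^{O(1)}\cdot\sqrt T\log^3T
\]
on every sequence. It runs in time $\poly(T,k,\gamma)$, given an oracle for $\gamma$-SVP on lattices of rank $O(1+k\log(2k)/\log\gamma)$.
\end{theorem}

Taking $\gamma=2$ and solving SVP exactly gives distance $\poly(k,\log T)\sqrt T$ for every $k$. This answers Question~\ref{q:two}: for $k=T^{o(1)}$, the forecasters in Theorem~\ref{thm:main}(b) lack only time. It also shows that some assumption is needed there, since this forecaster is efficient if $\mathsf P=\mathsf{NP}$.

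\paragraph{Solving LWE via forecasting.} In the other direction, any nontrivial forecaster is an algorithm for LWE.

\begin{theorem}\label{thm:lower}
Consider LWE with dimension $n$, errors in $[-\Delta,\Delta]$, and modulus $Q>(2\Delta+1)T^2$. Let $k\ge(n+1)\lceil\log Q\rceil$. Suppose that a forecaster for $k$ groups has expected $\mcd$ at most $(1/2-\eta)T$ on every i.i.d.\ source. Then $T$ LWE samples can be distinguished from uniform with advantage $\eta$, using one run of the forecaster and $\poly(T,k)$ additional time.
\end{theorem}

The parameters of the two reductions match. Take $\gamma$ and $Q$ to be constant powers of $T$. Both theorems then involve dimension $n\approx k/\log T$, up to a factor of $\log k$. Block reduction achieves a factor $T^{\Theta(1)}$ in time about $2^{n/\log T}\approx2^{k/\log^2T}$, and this is polynomial in $T$ up to $k\approx\log^3T$.

\paragraph{Failure of the fractional relaxation.} The upper bound of~\cite{QZ24} passes through a relaxation in which a step may be split among several values. They show that, for one group, it underestimates the distance by $O(\sqrt T)$. The analogous relaxation $\lmcd$ (see Section~\ref{sec:prelim}) fails already for logarithmically many groups, so Theorem~\ref{thm:upper} needs a different route.

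\begin{proposition}\label{prop:gap}
For every $h\ge1$, there is an instance with $T=2^{h+1}$ steps and $3h$ groups on which $\lmcd\le3/4$ and $\mcd=T/2$.
\end{proposition}

\subsection{Related Work}
\paragraph{Distance from calibration.} The single-group case is now well understood. In addition to the rates above, Wang and Yang~\cite{WY26} showed that the worst-case gap between the distance and its relaxation is $\Theta(T^{1/3})$. Qiao~\cite{Qiao26} showed that the distance of a given sequence is computable in polynomial time, while weighted versions are NP-hard. That hardness concerns evaluating given predictions. Ours applies even though the forecaster chooses the predictions itself.

\paragraph{Distance from multicalibration.} Dwork et al.~\cite{DHIPT24} considered online distances to multicalibration and gave negative results for general classes of groups. Derhake et al.~\cite{DDHLS25} studied the distributional version. They showed that it cannot be estimated from samples, and that the distance to multiaccuracy can exceed the largest group bias by a factor exponential in $k$. The chain of groups in Proposition~\ref{prop:gap} is similar in spirit to their example. We know of no earlier efficient forecaster with sublinear distance for all families of $\omega(\log T)$ groups.

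\paragraph{Online multicalibration.} When the error is measured by the violation of~\eqref{eq:mc}, sublinear error is achievable in time polynomial in $k$ and $T$~\cite{GJNPR22,NRRX25}, and the optimal exponent for the $\ell_1$ violation is $2/3$~\cite{CLNR26}. Computational lower bounds for calibration, such as those of~\cite{GHR24}, typically rely on a very large family of tests. In Theorem~\ref{thm:main}(b), the groups are listed explicitly and polylogarithmically many suffice.

\paragraph{Origins of the techniques.} Our forecaster finds two adjacent intervals whose scores have opposite signs, and charges the step to one of them after seeing the outcome. This device is from~\cite{ACRS25}. We combine it with the quadratic potential of approachability and defensive forecasting~\cite{Bla56,VTS05}. Setting aside a flexible part of a structure in order to remove a final error is the absorption method~\cite{RRS06}, and short integer relations underlie the exact constructions of~\cite{KLP17}. Using lattice reduction to find such relations goes back at least to~\cite{LO85}. A cubic power of the logarithm also appears in the lattice-based hardness of number partitioning due to Vafa and Vaikuntanathan~\cite{VV25}.

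\subsection{Organization of the Paper}
Section~\ref{sec:prelim} collects definitions and the facts that we cite. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:discussion} discusses what remains open. Sections~\ref{sec:span} and~\ref{sec:upper} prove Theorems~\ref{thm:upper} and~\ref{thm:main}(a). Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:main}(b). Proposition~\ref{prop:gap} is proved in Appendix~\ref{sec:gap}.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$, and $\|\cdot\|$ is the Euclidean norm. For an interval $I$, $|I|$ is its length. We identify a list of vectors with the matrix that has them as columns.

\paragraph{Balanced sets.} A set $S\subseteq[T]$ is \emph{balanced at $\alpha$} if $\sum_{t\in S}(x_t-\alpha)z_t=0$. Suppose that $[T]$ is partitioned into balanced sets, and that $q$ assigns to each set a value at which it is balanced. Then $q\in\Cal(z,x)$, even if some values repeat. The singleton $\{t\}$ is always balanced at $x_t$.

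\paragraph{The fractional relaxation.} $\lmcd(z,x,p)$ is the infimum of $\sum_t\mathbb E_{q\sim\D_t}|p_t-q|$ over finitely supported distributions $\D_1,\dots,\D_T$ on $[0,1]$ with $\sum_t\D_t(\alpha)(x_t-\alpha)z_t=0$ for all $\alpha$.

\paragraph{Dissociated lists.} A \emph{signed sum} of a list of vectors is a combination of them with coefficients in $\{-1,0,1\}$. A list is \emph{dissociated} if no entry is a signed sum of the earlier ones. Throughout the paper,
\[
d\coloneqq\lceil4k\log(2k)\rceil .
\]

\begin{lemma}\label{lem:diss}
A dissociated list of vectors in $\{0,1\}^k$ has fewer than $d$ entries.
\end{lemma}
\begin{proof}
Otherwise the first $d$ entries would have $2^d$ distinct subset sums, all in $\{0,\dots,d\}^k$. But $2^{d/k}\ge16k^4>d+1$.
\end{proof}

\paragraph{Lattices.} Lattices are given by rational bases, and $\lambda_1(\Lambda)$ is the length of a shortest nonzero vector of $\Lambda$. We use three textbook facts.
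\begin{itemize}
\item If $\Lambda$ has rank $n\ge1$, then $\lambda_1(\Lambda)\le\sqrt n\det(\Lambda)^{1/n}$ (Minkowski).
\item If $V$ is spanned by vectors of $\Lambda$, the orthogonal projection of $\Lambda$ onto $V^\perp$ is a lattice of determinant $\det(\Lambda)/\det(\Lambda\cap V)$.
\item For a rational subspace $V\subseteq\R^s$, $\det(\Z^s\cap V^\perp)=\det(\Z^s\cap V)\ge1$.
\end{itemize}
We also use block reduction~\cite{Sch87,GN08}, with the blocks solved by the algorithm of~\cite{MV10}.

\begin{lemma}[\cite{Sch87,GN08,MV10}]\label{lem:block}
For $2\le\ell\le n$, $\ell^{O(n/\ell)}$-SVP in rank $n$ can be solved deterministically in time $2^{O(\ell)}$, and exact SVP in time $2^{O(n)}$, both up to factors polynomial in the input length. Consequently, for $\gamma\ge2$, $\gamma$-SVP takes time $2^{O(1+n\log n/\log\gamma)}$ up to such factors.
\end{lemma}

\paragraph{Learning with Errors.} Fix a dimension $n$, a modulus $Q$, and an error distribution $\chi$ on $\Z$. A secret $s\in\Z_Q^n$ is drawn uniformly. An \emph{LWE sample}~\cite{Reg09} is a pair $(v,\langle v,s\rangle+e)\in\Z_Q^{n+1}$, where $v$ is uniform and $e\sim\chi$ are drawn afresh. The \emph{advantage} of a test is the absolute difference between its acceptance probabilities on LWE samples and on independent uniform elements of $\Z_Q^{n+1}$. Let $\chi_n$ be the centered Gaussian of variance $n$, rounded to the nearest integer and conditioned on $[-n,n]$.

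\begin{assumption}\label{asm:lwe}
Let $c\in(0,1/2)$ be any constant, and let $Q=2^{\lceil n^c\rceil}$ and $\chi=\chi_n$. Then every family of circuits of size $Q^{O(1)}$ has advantage $o(1)$ as $n\to\infty$.
\end{assumption}

For these parameters, attacks by lattice reduction take time $2^{n^{1-c+o(1)}}$. The assumption excludes only the much smaller size $2^{O(n^c)}$. See~\cite{Reg09,PRS17} for reductions from worst-case lattice problems to LWE.

\section{Proof Overview}\label{sec:overview}
\subsection{A Hidden Obstruction}
Suppose that some homomorphism $\psi:\Z^k\to\Z_Q$ sends the contexts with outcome $1$ to small positive residues, and those with outcome $0$ to small negative residues. Clear the denominators in~\eqref{eq:mc} and apply $\psi$. Every term becomes nonnegative, and the sum is too small to wrap around modulo $Q$. So every term is zero, which forces $q=x$. A forecaster can then have small distance only by predicting the outcomes themselves. LWE allows the adversary to plant such a map while the outcomes look like fair coins.

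\subsection{Exposing the Obstruction}
The forecaster therefore has to guard against functions of the context that are linear only modulo some integer. Suppose that it writes each context as $z_t=Bc_t$, where $B$ is a short list of earlier contexts and $c_t$ is a vector of \emph{small integers}. A small combination of small residues does not wrap around. Hence the residue $\psi(z_t)$ is an ordinary linear function of $c_t$, and standard methods apply with $c_t$ as the features.

If no small representation is found, the context may be added to $B$. By Lemma~\ref{lem:diss}, this happens fewer than $d$ times, provided that signed sums are never missed. The lattice of integer relations among the contexts can have rank of order $k$, but its determinant is only $2^{O(k\log 2k)}$. After the short relations are factored out, Minkowski's theorem leaves rank $O(k\log(2k)/\log\gamma)$. This is the only place where the SVP oracle is used.

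\subsection{From Small Error to Exact Balance}
Once $\sum_t(x_t-\alpha)c_t$ is small, we want to remove a few steps so that the rest is exactly balanced. For this we use \emph{switches}: pairs of sets of steps with a common outcome, whose context sums differ by one column of $B$. Exchanging one set for the other makes a controlled change to the error.

The difficulty is that the columns of $B$ may be unrelated to the later contexts, in which case they have no switches. So we keep many lists, arranged in layers, and stop each context at the first layer that cannot represent it. By a pigeonhole argument, the columns of \emph{most} layers have many switches in the deeper layers. The forecaster does not need to identify these layers. It controls the error in the coordinates of all layers at once, and the analysis picks one afterwards.

The removed steps must still be placed somewhere. Setting $q_t=x_t$ for all of them is too costly, since we use more than $\sqrt T$ prediction values. We therefore arrange intervals of values in binary trees. Each node has its own layers and hands the steps that it removes to its parent, at a cost per step of at most its own length. The error that reaches a node is close to the signed total error of its subtree, which is about $\sqrt T$. Only the steps removed at a root are set to $q_t=x_t$.

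\section{Discussion and Open Problems}\label{sec:discussion}
\paragraph{Small violation versus small distance.} With one group, the calibration distance is at most the $\ell_1$ violation of the constraints~\cite{QZ24}. With $(\log T)^{3+\eps}$ groups, both goals remain attainable, but under Assumption~\ref{asm:lwe} only a small violation is attainable efficiently. This gives a computational reason to define approximate multicalibration through violations.

\paragraph{Finding the witness.} Qiao and Zheng point out that a small calibration distance can be certified by exhibiting a nearby calibrated sequence. Our forecaster guarantees that such a witness exists, but does not compute it, because the switches come from a pigeonhole argument. For how many groups can a witness be found in polynomial time?

\paragraph{Sharper bounds.} We have not optimized the polynomial in Theorem~\ref{thm:upper}. Its degree is large, so the result is asymptotic and the forecaster is not practical as stated. Can the factor $T^{o(1)}$ in Theorem~\ref{thm:main}(a) be made polylogarithmic throughout the range?

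\section{Finding Small Integer Representations}\label{sec:span}
Fix an integer $\gamma\ge2$ and let $H\coloneqq2\gamma^4d^2$.

\begin{lemma}\label{lem:span}
There is a deterministic procedure $\Span(B,z)$ with the following properties. Its input is a dissociated list $B$ of vectors in $\{0,1\}^k$ and a vector $z\in\{0,1\}^k$. It either fails or returns an integer vector $c$ with $Bc=z$ and $\|c\|\le H$. It does not fail if $z$ is a signed sum of $B$. It runs in time $\poly(k,\gamma)$ and calls a $\gamma$-SVP oracle only in rank at most $1+k\log d/(2\log\gamma)$.
\end{lemma}

\begin{proof}
Let $Z=[B\;z]$, a matrix with $s\le d$ columns. For $i\in[s]$, let
\[
\Lambda_i\coloneqq\{u\in\Z^s:Zu=0,\ u\text{ is supported on }[i]\}.
\]
These lattices are nested, and their ranks grow by at most one at a time, starting from at most one. Viewed inside $\Z^i$, the lattice $\Lambda_i$ is the orthogonal lattice of $k$ integer vectors of length at most $\sqrt d$. The third fact in Section~\ref{sec:prelim} and Hadamard's inequality give $\det(\Lambda_i)\le d^{k/2}$.

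\paragraph{Collect the short relations.} We maintain vectors $u_1,\dots,u_h$ of the current lattice $\Lambda_i$ that form a basis of $\Z^s\cap V$, where $V$ is their real span. Initially $h=0$. Let $\pi$ be the orthogonal projection onto $V^\perp$. For $i=1,\dots,s$, stage $i$ repeats the following.
\begin{enumerate}
\item If $\pi(\Lambda_i)=\{0\}$, end the stage.
\item Call the oracle on $\pi(\Lambda_i)$, and divide its answer by an integer to get a primitive vector $y$ of that lattice. If $\|y\|>\gamma^2\sqrt d$, end the stage.
\item Choose $u_{h+1}\in\Lambda_i$ with $\pi(u_{h+1})=y$. Subtract integer multiples of $u_h,\dots,u_1$ so that its Gram--Schmidt coefficients lie in $[-1/2,1/2]$. Increase $h$, and update $V$ and $\pi$.
\end{enumerate}
Since $y$ is primitive and $\Lambda_i$ contains every integer point of its span, the invariant is preserved. The Gram--Schmidt vectors of $u_1,\dots,u_h$ are the accepted vectors $y$. Hence every $u_l$ has length at most $U\coloneqq\gamma^2d$. There are at most $2d$ iterations, each consisting of an oracle call and integer linear algebra on numbers of polynomial bit length.

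\paragraph{Bound the rank.} Suppose that $\pi(\Lambda_i)$ has rank $n\ge1$ when stage $i$ ends. The guarantee of the oracle gives $\lambda_1(\pi(\Lambda_i))>\gamma\sqrt d$. Also $\det\pi(\Lambda_i)\le\det\Lambda_i\le d^{k/2}$, because $\Lambda_i\cap V$ is an integer lattice. As $n\le d$, Minkowski's theorem yields $\gamma^n\le d^{k/2}$. Every call in the next stage has rank at most $n+1$, which proves the claimed bound.

\paragraph{Extract a representation.} Let $g_1,\dots,g_h$ be the last coordinates of $u_1,\dots,u_h$ after stage $s$. The procedure fails if they do not generate $\Z$.

Suppose that $z$ is a signed sum of $B$. Then $\Lambda_s$ contains a vector $u\in\{-1,0,1\}^s$ with last coordinate $-1$. We have $\|\pi(u)\|\le\sqrt d$, while all nonzero vectors of $\pi(\Lambda_s)$ are longer. So $u\in\Z^s\cap V$ is an integer combination of $u_1,\dots,u_h$, and the procedure does not fail.

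Whenever it does not fail, $-1$ is a sum of terms $\pm g_l$. Take these terms one at a time until the partial sum equals $-1$, choosing a negative term when the partial sum is above $-1$ and a positive term when it is below. The partial sums stay in $[-U,U]$. Thus breadth-first search on the integers of $[-U,U]$ finds such an expression with at most $2U$ terms. The corresponding sum of vectors $\pm u_l$ has the form $(c,-1)$, where $Bc=z$ and $\|c\|\le2U^2=H$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}
\subsection{The Forecaster}
\paragraph{Parameters.} Let $m$ be the least power of two that is at least $\max\{4,\sqrt T\}$, and let $D\coloneqq\log m$. Let $M$ be the least power of two that is at least $400d^5H^2D$. Set
\[
b\coloneqq2mM,\qquad r\coloneqq5dHb,\qquad J\coloneqq8rd^3,\qquad \mu\coloneqq5Jd=200d^5Hb,\qquad\kappa\coloneqq\lceil H\sqrt{DJ}\rceil .
\]
Since $b/2\ge M\sqrt T$, the choice of $M$ gives
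\begin{equation}\label{eq:params}
8H\sqrt{DT}\le\frac b2,\qquad H\sqrt{dT}\le\frac b2,\qquad\frac{H\mu D}{M}\le\frac b2 .
\end{equation}

\paragraph{The trees.} For $i=2,\dots,D$, cut each of $[2^{-i},2^{1-i}]$ and $[1-2^{1-i},1-2^{-i}]$ into $M$ equal closed intervals, called \emph{roots}. There are at most $2MD$ roots, and they tile $[1/m,1-1/m]$. A root $I_0$ is at distance at least $M|I_0|$ from both $0$ and $1$.

Bisect every root repeatedly until the pieces have length $2/b$. The intervals obtained along the way are the \emph{nodes}. They form one binary tree per root, with at most $D$ generations, and there are at most $b$ nodes in all. The \emph{value} $\alpha_I$ of a node $I$ is its left endpoint plus $1/b$. Thus $\alpha_I=a/b\in I$ with $a$ odd, and $\gcd(a,b-a)=1$ because $b$ is a power of two. The values of a node $I$ and its parent differ by at most $|I|$.

We also use the two \emph{end intervals} $[0,1/m]$ and $[1-1/m,1]$, with values $0$ and $1$. They are not nodes.

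\paragraph{The layers.} Each node $I$ stores lists $B^0_{I,1},B^1_{I,1},\dots,B^0_{I,J},B^1_{I,J}$, initially empty. To test a context $z$ at $I$, we run $\Span(\cdot,z)$ on these lists in this order. If the first failure occurs at $B^\tau_{I,j}$, we say that $z$ \emph{stops} at $I$ with \emph{depth} $j$ and \emph{type} $\tau$. If there is no failure, $z$ \emph{passes} $I$. We write $c_{I,j}$ for the vector returned on $B^1_{I,j}$, padded with zeros to length $d$. Lists change only by appending, so a representation remains valid at all later times.

\paragraph{The features.} The \emph{frontier} of $z$ is obtained by starting from the roots and end intervals, and repeatedly replacing each non-leaf node that $z$ passes by its two children. The frontier tiles $[0,1]$.

Each frontier interval $I$ has a feature vector $\phi(I)$. The feature space has two blocks $(I',j,\pass)$ and $(I',j,\stp)$ of $d$ coordinates for each node $I'$ and $j\in[J]$. It also has one coordinate $(I',\tau)$ for each node $I'$ and $\tau\in\{0,1\}$. End intervals have $\phi=0$. For a frontier node $I$, the entries of $\phi(I)$ are zero except for the following.
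\begin{itemize}
\item For each node $I'$ that $z$ passes on the path from the root to $I$, inclusive, and each $j\in[J]$, the block $(I',j,\pass)$ is $c_{I',j}$.
\item If $z$ stops at $I$ with depth $j_0$ and type $\tau$, the block $(I,j,\stp)$ is $c_{I,j}$ for each $j<j_0$, and the coordinate $(I,\tau)$ is $\kappa$.
\end{itemize}
In particular, $\|\phi(I)\|^2\le DJH^2+\kappa^2\le2\kappa^2$.

\paragraph{The algorithm.} The forecaster keeps a vector $W$ in the feature space, initially zero. At step $t$ it does the following.
\begin{enumerate}
\item Compute the frontier of $z_t$, and the score $\langle W,\phi(I)\rangle$ of each of its intervals.
\item Let $I^+$ be the leftmost frontier interval, other than $[0,1/m]$, whose score is at most $0$. Let $I^-$ be its left neighbor. Predict their common endpoint $p_t$.
\item Observe $x_t$. \emph{Assign} the step to $I_t\coloneqq I^-$ if $x_t=0$, and to $I_t\coloneqq I^+$ if $x_t=1$. Let $\alpha_t\coloneqq\alpha_{I_t}$, and add $(x_t-\alpha_t)\phi(I_t)$ to $W$.
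\item If $z_t$ stopped at $I_t$ with depth $j$ and type $\tau$, and $x_t=\tau$, append $z_t$ to $B^\tau_{I_t,j}$.
\end{enumerate}
The end intervals have score $0$, so $I^+$ exists and $I^-$ has a nonnegative score. A step assigned to an end interval has $\alpha_t=x_t$. A context is appended only after $\Span$ fails on it, so every list stays dissociated. Each step makes at most $2Jb$ calls to $\Span$, and the entries of $W$ are multiples of $1/b$. The total running time is therefore $\poly(T,k,\gamma)$, apart from the oracle.

\subsection{Bounding the Reserves}
From now on, $W$ and the lists denote their final states. The \emph{reserve} $R_I$ of a node $I$ is the set of steps that were assigned to $I$ and stopped there. Each such step has a depth and a type. Every column of $B^\tau_{I,j}$ is the context of a step in $R_I$ with depth $j$ and outcome $\tau$.

\begin{lemma}\label{lem:reserve}
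The following bounds hold.
\begin{enumerate}
\item[(i)] $\|W\|^2\le2\kappa^2T\le8H^2DJT$.
\item[(ii)] $\sum_{t\in R_I}|x_t-\alpha_I|\le\mu$ for every node $I$.
\item[(iii)] $\sum_I|R_I|\cdot|I|\le\mu D/M$, where the sum is over the nodes of any one tree.
\end{enumerate}
\end{lemma}

\begin{proof}
By the assignment rule, the product of $x_t-\alpha_t$ and the score of $I_t$ is at most $0$. Each step therefore increases $\|W\|^2$ by at most $\|\phi(I_t)\|^2\le2\kappa^2$. This proves (i).

For (ii), fix a type $\tau$. Coordinate $(I,\tau)$ of $W$ is $\kappa$ times the sum of $x_t-\alpha_I$ over the steps of type $\tau$ in $R_I$. By (i), this sum has absolute value at most $\sqrt{2T}$. Each of these steps with $x_t=\tau$ extended one of $J$ lists, so there are at most $Jd$ of them by Lemma~\ref{lem:diss}. The remaining terms all have the opposite sign, so their absolute values total at most $Jd+\sqrt{2T}$. Summing over both types gives $4Jd+2\sqrt{2T}\le\mu$.

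For (iii), let $I_0$ be the root. Every term in (ii) is at least $M|I_0|$, so $|R_I|\le\mu/(M|I_0|)$. The lengths of the nodes in the tree sum to at most $D|I_0|$.
\end{proof}

\subsection{Every Reserve Is an Absorber}
The next lemma produces exact equalities from the approximate balance recorded in $W$. For a fixed list $B$, we drop the padding and regard coefficient vectors as elements of $\Z^{|B|}$.

\begin{lemma}\label{lem:absorb}
For every node $I$, there is an index $j\in[J]$ such that the following hold with $B\coloneqq B^1_{I,j}$ and $A\coloneqq\{t\in R_I:t\text{ has depth greater than }j\}$.
\begin{enumerate}
\item[(i)] $\|W(I,j,\stp)\|+\|W(I,j,\pass)\|\le b/2$.
\item[(ii)] For every $y\in\frac1b\Z^{|B|}$ with $\|y\|\le b$, some $G\subseteq A$ satisfies $\sum_{t\in G}(x_t-\alpha_I)z_t=By$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{$\tau$-switch} for a vector $w$ is a pair $(P,P')$ of disjoint sets of steps, all with outcome $\tau$, such that
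\[
|P\cup P'|\le d\qquad\text{and}\qquad\sum_{t\in P}z_t-\sum_{t\in P'}z_t=w .
\]
Two switches are disjoint if they share no step. Let $\rho\coloneqq2rd^2$. Call an index $j$ \emph{$\tau$-bad} if some column of $B^\tau_{I,j}$ does not have $\rho$ pairwise disjoint $\tau$-switches among the steps of $R_I$ with depth greater than $j$.

\paragraph{Choose the layer.} We claim that fewer than $\rho d$ indices are $\tau$-bad. For each $\tau$-bad index, take the step that contributed one offending column. Process these steps in decreasing order of depth, using $\rho$ auxiliary lists that start empty. Put each step into an auxiliary list of which its context is not a signed sum.

Such a list always exists. Otherwise the $\rho$ signed sums would give $\rho$ disjoint $\tau$-switches for the offending column. They would consist of steps of greater depth, and each would have size less than $d$, since the auxiliary lists are dissociated. So all the steps are placed, and the claim follows from Lemma~\ref{lem:diss}.

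Hence fewer than $2\rho d=J/2$ indices are $0$-bad or $1$-bad. By Lemma~\ref{lem:reserve}(i), at most $J/4$ indices have
\[
\|W(I,j,\stp)\|^2+\|W(I,j,\pass)\|^2>32H^2DT .
\]
Fix an index $j$ with none of these defects. Its two norms sum to at most $8H\sqrt{DT}$, and (i) follows from~\eqref{eq:params}.

\paragraph{Select the switches.} Write $B^\tau\coloneqq B^\tau_{I,j}$, so that $B=B^1$. For each $\tau$ and each column of $B^\tau$, we select $2r$ $\tau$-switches inside $A$, in such a way that all selected switches are disjoint. Greedy selection succeeds. Switches with different outcomes never meet. For a fixed $\tau$, the earlier selections cover fewer than $2rd^2=\rho$ steps, so they miss one of the $\rho$ disjoint switches of the current column. Group the $2r$ switches of each column into $r$ pairs.

\paragraph{Take a random half.} Form a random set $G_0\subseteq A$ using independent fair coins. For each pair of switches $(P_1,P_1')$ and $(P_2,P_2')$, include either $P_1\cup P_2'$ or $P_1'\cup P_2$. Include each remaining step of $A$ with probability $1/2$.

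For $t\in A$, let $c_t$ be the vector $c_{I,j}$ computed at step $t$, so that $Bc_t=z_t$ and $\|c_t\|\le H$. Define
\[
y_0\coloneqq\sum_{t\in G_0}(x_t-\alpha_I)c_t\in\tfrac1b\Z^{|B|}.
\]
Every step of $A$ is included with probability $1/2$, so $\mathbb E[y_0]=W(I,j,\stp)/2$. A coin that governs $n\le2d$ steps contributes at most $(nH/2)^2\le ndH^2$ to $\mathbb E\|y_0-\mathbb E[y_0]\|^2$. This expectation is thus at most $dH^2T$. By (i) and~\eqref{eq:params}, we can fix the coins so that $\|y_0\|\le b/4+H\sqrt{dT}\le b$.

To \emph{flip} a selected switch is to replace the side contained in $G_0$ by the other side. Consider a column $w$ of $B^\tau$. Because of the pairing, $r$ of its switches change $\sum_{t\in G_0}(x_t-\alpha_I)z_t$ by $(\tau-\alpha_I)w$ when flipped, and the other $r$ change it by $-(\tau-\alpha_I)w$. Consequently, for all integer vectors $u,v'$ with entries in $[-r,r]$, some $G\subseteq A$ satisfies
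\begin{equation}\label{eq:flip}
\sum_{t\in G}(x_t-\alpha_I)z_t=By_0+(1-\alpha_I)B^1u-\alpha_IB^0v' .
\end{equation}

\paragraph{Hit the target.} Write $\alpha_I=a/b$. Given $y$, let $e\coloneqq b(y-y_0)$, an integer vector with entries in $[-2b^2,2b^2]$. We can write
\[
e=(b-a)u-av
\]
for integer vectors $u,v$ with entries in $[-5b,5b]$. Indeed, suppose that $a\le b/2$. Since $\gcd(a,b-a)=1$, there is $v_i\in[0,b-a)$ for which $u_i\coloneqq(e_i+av_i)/(b-a)$ is an integer, and then $|u_i|\le4b+a$. The case $a>b/2$ is symmetric.

The list $B^0$ is tested before $B^1$, so $\Span$ succeeded on $B^0$ for every context that was appended to $B^1$. Thus $B^1=B^0C$ for an integer matrix $C$ with entries in $[-H,H]$. The vector $v'\coloneqq Cv$ has entries of absolute value at most $5dHb=r$. With this choice of $u$ and $v'$, the right-hand side of~\eqref{eq:flip} is $By_0+Be/b=By$.
\end{proof}

\subsection{Constructing the Multicalibrated Sequence}
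\begin{lemma}\label{lem:witness}
One can choose a \emph{leftover} set $L_I\subseteq R_I$ for every node $I$ so that each set
\[
K_I\coloneqq\bigl(\{t:I_t=I\}\setminus L_I\bigr)\cup\bigcup_{I'\text{ a child of }I}L_{I'}
\]
is balanced at $\alpha_I$.
\end{lemma}

\begin{proof}
We work from the leaves upward. Fix $I$, and suppose that its strict descendants have been handled. Take $j$, $B$, and $A$ from Lemma~\ref{lem:absorb}.

Let $N$ be the set of steps that were assigned within the subtree of $I$ and passed $I$. If $I$ is a leaf, let $X\coloneqq N$. Otherwise $N$ consists of all steps assigned to strict descendants, and we let $X$ be the union of the leftover sets of the two children. In both cases, $N$ is the disjoint union of $X$ and the sets $K_{I'}$ of the strict descendants $I'$. Put $\alpha'_t\coloneqq\alpha_{I'}$ for $t$ in such a set $K_{I'}$, and $\alpha'_t\coloneqq\alpha_I$ for $t\in X\cup A$.

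Every $t\in N\cup A$ has a vector $c_t$, namely the vector $c_{I,j}$ computed at step $t$, with $Bc_t=z_t$ and $\|c_t\|\le H$. Since the sets $K_{I'}$ are balanced,
\[
\sum_{t\in X\cup A}(x_t-\alpha_I)z_t=\sum_{t\in N\cup A}(x_t-\alpha'_t)z_t=By,
\qquad\text{where}\quad y\coloneqq\sum_{t\in N\cup A}(x_t-\alpha'_t)c_t .
\]
All values have denominator $b$, so $y\in\frac1b\Z^{|B|}$. By the definition of the features,
\[
y=W(I,j,\stp)+W(I,j,\pass)+\sum_{t\in N}(\alpha_t-\alpha'_t)c_t .
\]
In the last sum, $\alpha'_t\ne\alpha_t$ only if $t\in L_{I'}\subseteq R_{I'}$ for a strict descendant $I'$. In that case $\alpha'_t$ is the value of the parent of $I'$, so $|\alpha_t-\alpha'_t|\le|I'|$. Lemma~\ref{lem:absorb}(i), Lemma~\ref{lem:reserve}(iii), and~\eqref{eq:params} now give
\[
\|y\|\le\frac b2+\frac{H\mu D}{M}\le b .
\]
By Lemma~\ref{lem:absorb}(ii), some $G\subseteq A$ has $\sum_{t\in G}(x_t-\alpha_I)z_t=By$. Set $L_I\coloneqq(R_I\setminus A)\cup G$. Then $K_I=(X\cup A)\setminus G$, which is balanced at $\alpha_I$.
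\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sets $K_I$ are disjoint. They cover all steps except the leftovers of the roots and the steps assigned to end intervals. Let $q_t\coloneqq\alpha_I$ for $t\in K_I$, and $q_t\coloneqq x_t$ on the uncovered steps. By Lemma~\ref{lem:witness}, $q\in\Cal(z,x)$. We bound the two sums in
\[
\|p-q\|_1\le\sum_t|p_t-\alpha_t|+\sum_t|\alpha_t-q_t| .
\]

Both $p_t$ and $\alpha_t$ lie in $I_t$, so $|p_t-\alpha_t|\le|I_t|$. A step outside the reserves is assigned to a leaf or an end interval, and so contributes at most $1/m$ to the first sum. By Lemma~\ref{lem:reserve}(iii), the reserves contribute at most $\mu D/M$ per tree.

Only leftover steps contribute to the second sum. Those of non-root nodes contribute at most $\mu D/M$ per tree, again by Lemma~\ref{lem:reserve}(iii). Those of a root contribute at most $\mu$, by Lemma~\ref{lem:reserve}(ii).

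There are at most $2MD$ trees, and $2D\le M$. Therefore
\[
\mcd(z,x,p)\le\frac Tm+4MD\mu=O\bigl(d^{15}H^5D^3\sqrt T\bigr)=O\bigl(\gamma^{20}d^{25}\sqrt T\log^3T\bigr).
\]
The running time was bounded above, and the rank of the oracle calls is given by Lemma~\ref{lem:span}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Implement the oracle by Lemma~\ref{lem:block}. The forecaster then runs in time
\[
\poly(T,k,\gamma)\cdot2^{O(k\log^2(2k)/\log^2\gamma)} .
\]
Choose $\log\gamma=\bigl\lceil\log(2k)\sqrt{k/\log T}\bigr\rceil$, which makes the exponent $O(\log T)$. The hypothesis on $k$ gives $k\log^2(2k)=o(\log^3T)$, so $\gamma=T^{o(1)}$. The time is thus $\poly(T)$ and the distance is at most $T^{1/2+o(1)}$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The test receives samples $(v_t,w_t)\in\Z_Q^n\times\Z_Q$ for $t\in[T]$. It draws independent fair bits $x_t$ and sets $\sigma_t\coloneqq2x_t-1$. The context $z_t$ consists of the binary digits of the $n+1$ entries of
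\[
\sigma_t\cdot(v_t,\;w_t+\Delta+1)\bmod Q,
\]
padded with zeros to length $k$. The test runs the forecaster on this sequence and accepts with probability $\|p-x\|_1/T$.

\paragraph{Uniform samples.} The displayed vector is uniform for either value of $\sigma_t$. So $x_t$ is independent of everything the forecaster knows when it chooses $p_t$. Hence $\mathbb E|p_t-x_t|=1/2$, and the test accepts with probability exactly $1/2$.

\paragraph{LWE samples.} Fix the secret $s$ and write $w_t=\langle v_t,s\rangle+e_t$. The pairs $(z_t,x_t)$ are then i.i.d. Reassembling numbers from their binary digits is a linear operation. Following it by the inner product with $(-s,1)$ gives a group homomorphism $\psi:\Z^k\to\Z_Q$ with
\[
\psi(z_t)=\sigma_tf_t,\qquad\text{where}\quad f_t\coloneqq e_t+\Delta+1\in[1,2\Delta+1].
\]
In particular, no $z_t$ is zero.

We claim that $\Cal(z,x)=\{x\}$. Let $q\in\Cal(z,x)$, and let $S=\{t:q_t=\alpha\}$ be nonempty. Some group meets $S$, and calibration on that group gives $\alpha=a/\ell$ for integers $0\le a\le\ell$ with $1\le\ell\le T$. Equation~\eqref{eq:mc} becomes the integer relation $\sum_{t\in S}(\ell x_t-a)z_t=0$. Since $(\ell x_t-a)\sigma_t=|\ell x_t-a|$, applying $\psi$ yields
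\[
\sum_{t\in S}|\ell x_t-a|\,f_t\equiv0\pmod Q .
\]
The left-hand side is an integer between $0$ and $(2\Delta+1)T^2<Q$, so it equals $0$. Every $f_t$ is positive, and therefore $x_t=\alpha$ for all $t\in S$. This proves the claim.

It follows that $\mcd(z,x,p)=\|p-x\|_1$. By the hypothesis on the forecaster, the test accepts with probability at most $1/2-\eta$ for every secret $s$. Its advantage is thus at least $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $c\coloneqq1/(2+\eps/2)<1/2$. For a horizon $T$, take $n\coloneqq\lceil(3\log T)^{1/c}\rceil$, $Q\coloneqq2^{\lceil n^c\rceil}$, and $\Delta\coloneqq n$. For large $T$,
\[
Q\ge T^3>(2\Delta+1)T^2\qquad\text{and}\qquad(n+1)\log Q=O\bigl((\log T)^{3+\eps/2}\bigr)\le k .
\]
Suppose that, for a constant $\eta>0$ and infinitely many $T$, a $\poly(T)$-time forecaster has expected distance at most $(1/2-\eta)T$ on every i.i.d.\ source. For each such $T$, apply Theorem~\ref{thm:lower} and fix the best coins of the test. This gives circuits of size $\poly(T)\le Q^{O(1)}$ and advantage $\Omega(\eta)$ for infinitely many $n$, contradicting Assumption~\ref{asm:lwe}.
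\end{proof}

The same argument applies under the weaker and more common assumption that LWE with any polynomial modulus is hard for polynomial-size circuits. Taking $n=\lfloor T^{\delta/2}\rfloor$ and $Q$ a sufficiently large polynomial in $n$ gives the conclusion of Theorem~\ref{thm:main}(b) for $T^\delta\le k\le T$, for every constant $\delta\in(0,1]$.

\appendix
\section{Failure of the Fractional Relaxation}\label{sec:gap}
\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Partition the steps into blocks $U_0,\dots,U_h$ with outcome $1$, and blocks $V_1,V_1',\dots,V_h,V_h'$ with outcome $0$. A block with index $i$ has $\lceil2^{h-1-i}\rceil$ steps, for a total of $2^{h+1}$. For each $i\in[h]$ there are three groups:
\[
U_i\cup V_i,\qquad U_i\cup V_i',\qquad U_{i-1}\cup V_i\cup V_i' .
\]
Every prediction is $1/2$.

For the fractional bound, let each of the three steps with index $h$ move half of its mass to its own outcome. Every block with index $i$ then has mass exactly $2^{h-1-i}$ at $1/2$, so every group is calibrated. The cost is $3/4$.

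Now let $S$ be any set balanced at some $\alpha$. Put $u_i\coloneqq(1-\alpha)|S\cap U_i|$, $v_i\coloneqq\alpha|S\cap V_i|$, and $v_i'\coloneqq\alpha|S\cap V_i'|$. The group constraints say that $u_i=v_i=v_i'$ and $u_{i-1}=2u_i$ for all $i\in[h]$. If $\alpha=1$, then $u_h=0$. If $\alpha<1$, then $2^h|S\cap U_h|=|S\cap U_0|<2^h$, and again $u_h=0$. So all of these quantities vanish, which means that every step of $S$ has outcome $\alpha$. Hence $\Cal(z,x)=\{x\}$ and $\mcd=T/2$.
\end{proof}

\end{document}
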